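# Low-tubal-rank Tensor Completion Has the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incoherent $n\times n\times k$ tensor of tubal-rank $r$ is determined by roughly $nrk$ random entries. The alternating minimization algorithm of Liu, Aeron, Aggarwal and Wang spends $O(n^2rk^2)$ operations on each least squares step. We determine how far the cost of completion can be lowered when $rk\le n$. First, we prove that every stable completion algorithm, and every smooth locally contracting iteration, is as hard as multiplying an $n\times rk$ matrix by an $rk\times rk$ matrix, up to factors polynomial in $r$ and the oversampling ratio. This holds for adaptive sampling, and even if Fourier transforms are free. Second, we give an exact, non-iterative algorithm that attains the bound with a random sampling pattern of its own. For $k=n^\alpha$ and subpolynomial rank and coherence, the optimal exponent is therefore the rectangular matrix multiplication exponent $\omega(1,\alpha,\alpha)$. For $n\times n\times n$ tensors of tubal-rank one it is exactly $\omega\le 9/4$, against $4$ for alternating minimization. Third, under uniform sampling the lower bound holds at every tensor, and even an approximate tensor least squares solver yields an equally fast Boolean matrix multiplication algorithm.

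## I. Introduction

Videos, seismic records and wireless fingerprints are three-way arrays that are often only partly observed. The low-tubal-rank model [2] treats such an array as a low-rank matrix whose entries are tubes, multiplied by circular convolution. Its sampling complexity is known up to logarithmic factors: about $nrk$ random entries suffice for convex recovery of an incoherent tensor [3], [4].

Its computational complexity is less well understood. For matrices of small rank, alternating minimization [5] runs in time nearly linear in the number of samples [6]. Liu, Aeron, Aggarwal and Wang [1] carried the method over to tubal-rank. Their algorithm, Tubal-Alt-Min, takes $O(n^3k)$ operations to initialize and $O(n^2rk^2)$ for each least squares step. Later factorization methods form the whole product in every iteration, at a cost of order $n^2rk$ [7], [8]. Nearly linear time is known when whole slices may be sampled and every frequency is separately incoherent [9].

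It was observed in [1], [3] that entrywise sampling couples the frequencies, so that the problem does not split into $k$ matrix completions. We ask whether this coupling has an unavoidable price. We know of no published lower bound for this setting beyond the size of the input and output. Hardness results for tensor completion such as [10] concern the CP-rank model.

There are three obstacles to a lower bound:

- Completion is an inverse problem. A reduction cannot prepare valid samples without evaluating the product whose hardness is in question.
- An algorithm may ignore most samples, mix the others arbitrarily, or sample adaptively.
- The bilinear map that arises carries a root of unity on each term, so it is not a matrix product.

First, we overcome these obstacles and prove a lower bound for all sampling schemes (Theorem 1). We differentiate the correctness of the algorithm twice and extract a matrix product from the result. A single tensor, with coherence at most $2$ and condition number $1$, is hard for every scheme.

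Secondly, we give a matching algorithm, *Tubal-Pencil* (Theorem 2). The two bounds identify the optimal exponent without any complexity conjecture (Corollary 1).

Thirdly, we turn to the uniform sampling of [1]. There the lower bound holds at every tensor and also covers unstable exact algorithms (Theorem 3). A separate reduction handles approximate solvers for the tensor least squares problem (Theorem 4).

Bürgisser, Karpinski and Lickteig [11] proved that several problems of linear algebra are as hard as matrix multiplication for computation trees. Our use of second derivatives follows Strassen [12]. Weighted matrix products were studied by Cohn and Umans [13]. To remove the weights we use a separation argument from OpenAI's proof of $\omega\le9/4$ [14], in the form given by Li [15].

Section II fixes notation. Section III states the problem and the algorithm. Section IV gives the bounds, Section V compares them with earlier costs, and Section VI concludes. The lower bounds are proved in the Appendix.

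## II. Notations and Preliminaries

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and
$$d=rk\le n .$$

### A. Low-tubal-rank Tensor Model

The third index of a tensor ranges over $\mathbb Z_k$. We call $\mathcal T(i,j,:)$ a *tube* and $\mathcal T(i,:,:)$ a *horizontal slice*. Applying the discrete Fourier transform (DFT) to every tube gives $k$ *Fourier slices*. The t-product $*$ multiplies corresponding Fourier slices, and $\dagger$ takes their conjugate transposes. The tubal-rank is the largest rank of a Fourier slice.

For $\mathcal A\in\mathbb R^{m\times r\times k}$, the plain letter $A$ denotes its $m\times d$ *unfolding*, whose row $a_i$ lists $\mathcal A(i,:,:)$. Let $\Pi$ be the $d\times d$ permutation matrix with $(a\Pi)(e,t)=a(e,t+1)$ for $e\in[r]$, $t\in\mathbb Z_k$. Writing out the convolution gives
$$(\mathcal A*\mathcal B^\dagger)(i,j,t)=a_i\,\Pi^t\,b_j^\top . \tag{1}$$

A tensor $\mathcal V\in\mathbb R^{n\times r\times k}$ is *orthonormal* if $\mathcal V^\dagger*\mathcal V=\mathcal I$. In that case $\|\mathcal Z*\mathcal V\|_F\le\|\mathcal Z\|_F$ and $\|\mathcal A*\mathcal V^\dagger\|_F=\|\mathcal A\|_F$. By (1), the last identity says that
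$$\sum_{j\in[n]}\sum_{t\in\mathbb Z_k}(v_j\Pi^t)^\top(v_j\Pi^t)=I_d . \tag{2}$$

**Definition 1 (Admissible tensor).** A tensor is *$\mu$-admissible* if it equals $\mathcal U*\Theta*\mathcal V^\dagger$, where $\Theta\in\mathbb R^{r\times r\times k}$ is invertible, $\mathcal U,\mathcal V\in\mathbb R^{n\times r\times k}$ are orthonormal, and $\|u_i\|^2,\|v_j\|^2\le\mu r/n$ for all $i,j$.

This is the incoherence condition of [1], together with its requirement that the $rk$-th singular value be positive.

### B. Arithmetic Complexity

An *algorithm* is a finite computation tree. Each node reads an input entry, applies one of $+,-,\times,\div,\sqrt{\ }$ to earlier values or real constants, or branches on the sign of a value. An undefined operation aborts the computation. A randomized algorithm is a distribution over trees. Costs are worst-case costs.

Additions, subtractions, multiplications by constants and tests are called *free*. The remaining arithmetic operations are *nonscalar*. In particular, every fixed linear transform is free.

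We identify a bilinear map with its trilinear form. Its *rank* is the least number of products of three complex linear forms that sum to it. Its *border rank* $\underline R$ is the least $\rho$ such that it is a limit of forms of rank at most $\rho$. A *degeneration* of a form is a limit of forms obtained by linear substitutions in each of its three groups of variables. Degeneration is transitive and does not increase border rank.

Let $\langle a,b,c\rangle$ denote the multiplication of an $a\times b$ matrix by a $b\times c$ matrix. Its asymptotic rank is
$$\mathrm{MM}(a,b,c)=\lim_{\ell\to\infty}\operatorname{rank}\big(\langle a^\ell,b^\ell,c^\ell\rangle\big)^{1/\ell}.$$
We use the following standard facts [17, Ch. 15], [18].

- **(F1)** $\mathrm{MM}$ is monotone, and $\mathrm{MM}(aa',bb',cc')\le a'b'c'\,\mathrm{MM}(a,b,c)$.
- **(F2)** The direct sum of $M$ copies of $\langle a,b,c\rangle$ has border rank at least $M\cdot\mathrm{MM}(a,b,c)$.
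- **(F3)** If $d=n^{\alpha+o(1)}$, then $\mathrm{MM}(n,d,d)$ and the number of arithmetic operations needed for $\langle n,d,d\rangle$ are both $n^{\omega(1,\alpha,\alpha)+o(1)}$. Here $\omega(1,1,1)=\omega$.

## III. Problem Statement and Proposed Algorithm

### A. Problem Statement

A *completion algorithm* reads some entries of an $n\times n\times k$ tensor. As in [1], it returns two factors $\widehat{\mathcal X},\widehat{\mathcal Y}\in\mathbb R^{n\times r\times k}$.

**Definition 2 (Stable algorithm).** A completion algorithm is *stable at* $(\mathcal X_0,\mathcal Y_0)$ if there is a finite $K$ with the following property. For all $(\mathcal X,\mathcal Y,\mathcal N)$ in some neighborhood of $(\mathcal X_0,\mathcal Y_0,0)$, its output on $\mathcal X*\mathcal Y^\dagger+\mathcal N$ satisfies
$$\|\widehat{\mathcal X}*\widehat{\mathcal Y}^\dagger-\mathcal X*\mathcal Y^\dagger\|_F\le K\|\mathcal N\|_F .$$
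Stability at an admissible tensor means stability at $(\mathcal U*\Theta,\mathcal V)$.

Both $K$ and the neighborhood may depend arbitrarily on $n,r,k$.

Iterative methods are exact only in the limit, so we also consider the cost of one iteration. An *update* is an algorithm that receives an estimate $(\mathcal X,\mathcal Y)$, reads entries of a tensor $\mathcal T$, and returns a new estimate $(\widehat{\mathcal X},\widehat{\mathcal Y})$. Only the entries of $\mathcal T$ count as samples.

**Definition 3 (Convergent update).** Let $\mathcal V$ be orthonormal. An update is *convergent at* $(\mathcal X_0,\mathcal V)$ if it computes a $C^2$ map near $(\mathcal X_0,\mathcal V,\mathcal X_0*\mathcal V^\dagger)$ and, for some $\eta<1$, the following hold near that point.

1. If $\mathcal T=\mathcal X*\mathcal Y^\dagger$, then $\widehat{\mathcal X}*\widehat{\mathcal Y}^\dagger=\mathcal T$.
2. If $(\mathcal X,\mathcal Y)=(\mathcal X_0,\mathcal V)$ and $\mathcal T=(\mathcal X_0+\mathcal A)*\mathcal V^\dagger$, then $\|\widehat{\mathcal X}*\widehat{\mathcal Y}^\dagger-\mathcal T\|_F\le\eta\|\mathcal A\|_F$.

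The initial error in condition 2 is $\|\mathcal A\|_F$. Thus every smooth update that locally contracts the error on noiseless data is convergent.

Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. The tensor least squares step of [1] is
$$\widehat{\mathcal X}=\arg\min_{\mathcal Z}\|\mathcal P_\Omega(\mathcal T-\mathcal Z*\mathcal Y^\dagger)\|_F^2,\qquad\widehat{\mathcal Y}=\mathcal Y. \tag{3}$$
It is convergent, with $\eta=0$, whenever its minimizer is unique at $\mathcal Y=\mathcal V$.

### B. The Tubal-Pencil Algorithm

By (1), the frontal slices of a tubal-rank-$r$ tensor are the impulse response of a linear system with $d$ states. Alg. 1 identifies this system from two small matrices of entries that differ by one shift. It then converts the system back into two factors.

---

**Algorithm 1: Tubal-Pencil**

**Input:** access to entries of $\mathcal T$, tubal-rank $r$, sample parameter $N$.

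1. Draw $(i_\ell,\sigma_\ell)$ and $(j_\ell,\tau_\ell)$, $\ell\in[N]$, independently and uniformly from $[n]\times\mathbb Z_k$.
2. For $i,j\in[n]$, $\ell,m\in[N]$ and $e\in\{0,1\}$, read
$$C(i,m)=\mathcal T(i,j_m,\tau_m),\quad C'(\ell,j)=\mathcal T(i_\ell,j,\sigma_\ell),\quad W_e(\ell,m)=\mathcal T(i_\ell,j_m,\sigma_\ell+\tau_m+e).$$
3. Draw independent standard Gaussian matrices $G\in\mathbb R^{N\times d}$, $H\in\mathbb R^{d\times N}$, $g\in\mathbb R^{d\times r}$, $h\in\mathbb R^{r\times d}$.
4. Compute $W=HW_0G$, $\ \Phi=W^{-1}HW_1G$, $\ E=CG$ and $F=W^{-1}HC'$.
5. For $t=0,\dots,k-1$, set
$$\widehat{\mathcal X}(:,:,t)=E\Phi^tg,\qquad\mathcal D(:,:,t)=h\Phi^tg,\qquad\mathcal Z(:,:,t)=h\Phi^tF.$$

**Output:** $\widehat{\mathcal X}$ and $\widehat{\mathcal Y}=(\mathcal D^{-1}*\mathcal Z)^\dagger$.

---

Line 4 is the realization method of Ho and Kalman [19], and the output has the form of a t-CUR decomposition [9]. A pair of slices is used in a similar way for CP-rank completion in [20]. The random shifts $\sigma_\ell,\tau_\ell$ are what allow us to use the incoherence condition of [1], which only bounds an average over the frequencies.

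### C. Key Routines

Line 5 needs the $d\times d$ matrix $[g,\Phi g,\dots,\Phi^{k-1}g]$. We build it by Keller-Gehrig's doubling [21]. Given $\Phi^{2^e}$ and the first $2^e$ blocks, one product gives the next $2^e$ blocks and another gives $\Phi^{2^{e+1}}$. The blocks $h\Phi^t$ are built in the same way. Each of $\widehat{\mathcal X},\mathcal D,\mathcal Z$ is then a single matrix product.

The product $\mathcal D^{-1}*\mathcal Z$ is computed on the Fourier slices in $O(nr^2k+nd\log k)$ operations.

## IV. Performance Limits

### A. Why Does Tensor Completion Contain a Matrix Product

Let $r=1$, $k=n$ and $\zeta=e^{2\pi\mathrm i/k}$. Suppose that one entry $(i,j,t_{ij})$ is observed in each tube. In terms of the Fourier coefficients of the factors, the samples are
$$\frac1k\sum_{f\in\mathbb Z_k}\zeta^{ft_{ij}}\,\widetilde x_{if}\,\overline{\widetilde y_{jf}},\qquad i,j\in[n].$$
This is an $n\times n$ matrix product with a phase on each term.

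An algorithm that chooses its samples could try to avoid this product by reading a few complete tubes. The following tensor defeats that strategy, because each row of its factors carries at most two frequencies.

Partition $\mathbb Z_k$ into the classes $\phi=\{f,-f\}$. Let $e_\phi$ be the real tube whose DFT is the indicator of $\phi$, and let $w=\lfloor n/d\rfloor$. Give each pair $(e,\phi)$, $e\in[r]$, its own set of $w|\phi|$ indices $j\in[n]$. For these indices put
$$\mathcal V_\star(j,e,:)=e_\phi\big/\sqrt{w|\phi|}, \tag{4}$$
and set all other tubes to zero.

The columns of each Fourier slice are unit vectors with disjoint supports, so $\mathcal V_\star$ is orthonormal. Each nonzero row has squared norm $1/(wk)\le2r/n$. Hence $\mathcal V_\star*\mathcal V_\star^\dagger$ is $2$-admissible, and all its nonzero singular values equal $1$. The shifts of any one row of $V_\star$ span a space of dimension at most $2$.

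### B. Sampling Complexity and Computational Complexity

**Theorem 1.** *Let $s\ge1$ be an integer. Suppose that an algorithm reads at most $s\cdot nrk$ entries, possibly adaptively, and performs at most $S$ nonscalar operations. If it is stable at $(\mathcal V_\star,\mathcal V_\star)$, or is a convergent update there, then*
$$S\ \ge\ \frac{\mathrm{MM}(n,rk,rk)}{10^5\,s^3}-2nr^2k. \tag{5}$$

The proof is in Appendix B. It has three steps.

- Correctness to first order yields a linear map $L$ on the samples for which $\mathcal A\mapsto L(\mathcal A*\mathcal V_\star^\dagger)$ is injective.
- Correctness to second order shows that $(\mathcal A,\mathcal B)\mapsto L(\mathcal A*\mathcal B^\dagger)$ has border rank at most $2S+3nr^2k$.
- Any such $L$ must depend on many sparsely sampled tubes. From these tubes we extract a matrix product.

**Theorem 2.** *Let $\mathcal T$ be $\mu$-admissible, $0<\delta\le1/2$, and $N=\lceil\mu d\ln(2d/\delta)\rceil$.*

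1. *Alg. 1 reads at most $2nN+2N^2$ entries, chosen nonadaptively.*
2. *With probability at least $1-\delta$, it is stable at $\mathcal T$. In particular, it returns an exact factorization.*
3. *It uses $O((n+N)Nd)$ operations with classical matrix multiplication. If $r,\mu,\log(1/\delta)\le n^{o(1)}$ and $k=n^{\alpha+o(1)}$, it can be run in $n^{\omega(1,\alpha,\alpha)+o(1)}$ operations.*

*Proof.* Part 1 is immediate from line 2.

For part 2, first let the input be any product $\mathcal A*\mathcal B^\dagger$. Let $A_0$ have rows $a_{i_\ell}\Pi^{\sigma_\ell}$, and let $B_0$ have columns $\Pi^{\tau_m}b_{j_m}^\top$. By (1),
$$C=AB_0,\qquad C'=A_0B^\top,\qquad W_e=A_0\Pi^eB_0 .$$
Put $P=HA_0$ and $Q=B_0G$, so that $W=PQ$. If $W$ is invertible, then so are the square matrices $P$ and $Q$, and
$$\Phi=Q^{-1}\Pi Q,\qquad E=AQ,\qquad F=Q^{-1}B^\top .$$
Let $\mathcal A',\mathcal B'\in\mathbb R^{r\times r\times k}$ have unfoldings $hQ^{-1}$ and $(Qg)^\top$. By (1) again,
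$$\widehat{\mathcal X}=\mathcal A*\mathcal B'^\dagger,\qquad\mathcal D=\mathcal A'*\mathcal B'^\dagger,\qquad\mathcal Z=\mathcal A'*\mathcal B^\dagger .$$
If $\mathcal D$ is also invertible, then $\widehat{\mathcal X}*\mathcal D^{-1}*\mathcal Z=\mathcal A*\mathcal B^\dagger$.

So the algorithm is exact on every product for which the two inverses exist. The inputs for which they exist form an open set, on which the output is rational and hence locally Lipschitz. Stability therefore follows if both inverses exist at $\mathcal T$.

Take $\mathcal A=\mathcal U*\Theta$ and $\mathcal B=\mathcal V$. Suppose that the vectors $u_{i_\ell}\Pi^{\sigma_\ell}$ drawn so far span a subspace of codimension $c$. By (2), the squared distances of the $nk$ vectors $u_i\Pi^\sigma$ from this subspace sum to $c$. Each is at most $\mu r/n$, so the next draw leaves the subspace with probability at least $c/(\mu d)$. The expected codimension after $N$ draws is thus at most $d(1-1/(\mu d))^N\le\delta/2$.

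Multiplication by $\Theta$ is invertible and commutes with shifts. Hence $A_0$ has rank $d$ with probability at least $1-\delta/2$, and the same holds for $B_0$. When both have rank $d$, the matrices $P,Q$ are almost surely invertible. Given $Q$, the tensors $\mathcal A',\mathcal B'$ have densities, so $\mathcal D$ is almost surely invertible.

For part 3, line 4 costs $O((n+N)Nd)$ classically, and the routines of Section III-C cost $O(d^3\log k+nd^2)$. Under the stated hypotheses $N\le dn^{o(1)}$, so all matrix products split into $n^{o(1)}$ instances of $\langle n,d,d\rangle$. Inverting $W$ costs $d^{\omega+o(1)}$ [17, Ch. 16], and the last step costs $n^{1+\alpha+o(1)}$. Both $\alpha\omega$ and $1+\alpha$ are at most $\omega(1,\alpha,\alpha)$. ∎

**Corollary 1.** *Let $0<\alpha\le1$, $k=n^{\alpha+o(1)}$, $r=n^{o(1)}$, $rk\le n$ and $2\le\mu\le n^{o(1)}$. Consider randomized algorithms that read $n^{1+\alpha+o(1)}$ entries and are stable at each $\mu$-admissible tensor with probability at least $1/2$. Their optimal cost, counting all operations and the writing of the output, is*
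$$n^{\omega(1,\alpha,\alpha)+o(1)} .$$
*For $n\times n\times n$ tensors of tubal-rank one the optimal cost is $n^{\omega+o(1)}$. It is nearly linear in the number of samples if and only if $\omega=2$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, some tree in the distribution is stable at $(\mathcal V_\star,\mathcal V_\star)$. Its total cost $S'$ satisfies $S'\ge S$ and $S'\ge nrk$. Theorem 1 with $s=n^{o(1)}$ gives $(1+2r)S'\ge n^{-o(1)}\mathrm{MM}(n,d,d)$. Now apply (F3). ∎

### C. Uniform Sampling and Tensor Least Squares Minimization

Now let $\Omega$ contain each entry independently with probability $p$, as in [1]. The special tensor (4) is no longer needed.

**Theorem 3.** *Let $s=\lceil\max\{6pn/r,\log_2n\}\rceil$. With probability at least $1-2n^{-2}$ over $\Omega$, the bound (5) holds for every algorithm that reads only entries in $\Omega$ and has one of the following properties.*

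1. *It is stable, or is a convergent update, at some pair $(\mathcal X_0,\mathcal V)$ with $\mathcal V$ orthonormal.*
2. *It returns an exact factorization of $\mathcal X*\mathcal Y^\dagger$ for a set of pairs $(\mathcal X,\mathcal Y)$ of positive Lebesgue measure.*

The first case covers every exact implementation of (3). The second covers every algorithm that is exact with positive probability on Gaussian factors, which are the synthetic model of [1].

**Remark 1.** Theorem 1 uses the fact that incoherence in [1] is averaged over the frequencies. Theorem 3 uses the fact that [1] samples entries uniformly. Either feature alone forces the cost of a matrix product. If both are dropped, t-CUR sampling [9] gives cost $n^{1+\alpha+o(1)}$.

The next result concerns finite precision. Let $r=1$, and let $\mathcal Y_0\in\mathbb R^{n\times1\times k}$ have every tube equal to $(1,0,\dots,0)$. Then $\mathcal Y_0/\sqrt n$ is orthonormal with coherence $1$.

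**Theorem 4.** *Let $n\ge30$, $3\le k\le n$, $p\ge8\ln n/n$ and $q=\lfloor(k-1)/2\rfloor$. Suppose that a word-RAM program has the following property for all $\Omega$ outside a set of probability $1/10$. Whenever $\|\mathcal Y-\mathcal Y_0\|_F\le n^{-4}$, $\|\mathcal P_\Omega(\mathcal T)\|_F\le n^2$ and (3) has a unique solution, it finds that solution to Frobenius error $n^{-7}$ in time $t_{\rm LS}$.*

*Then the Boolean product of an $n\times q$ matrix and a $q\times q$ matrix can be computed, with probability at least $4/5$, in expected time $O((t_{\rm LS}+pn^2k)\log n)$.*

Theorems 3 and 4 are proved in Appendices E and F.

**Remark 2.** Problem (3) can be solved at about the classical cost of $\langle n,d,d\rangle$. Fix an orthonormal $\mathcal Y$ of coherence $\mu$, and let $p=40\mu r\ln n/n\le1$. After division by $p$, the normal matrix of each horizontal slice is a sum of independent positive semidefinite matrices of norm at most $\rho=\mu r/(pn)$. By (2), its mean is $I_d$.

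The matrix Chernoff bound [22] places the eigenvalues of such a sum in $[1/2,3/2]$, except with probability $2de^{-1/(10\rho)}$. With high probability, each gradient step therefore halves the error. By (1), a step costs $O(|\Omega|d)=O(\mu nd^2\log n)$.

For $r=1$ and bounded $\mu$, this is $nk^2$ up to logarithmic factors. By Theorem 4, a polynomial improvement would give truly subcubic Boolean matrix multiplication using only the solver, FFTs and entrywise operations. No such algorithm is known without fast matrix multiplication [23].

## V. Evaluation

Our comparison is by operation counts, and we report no experiments. The table gives exponents of $n$ for $k=n^\alpha$, with subpolynomial rank, coherence and oversampling ratio.

| Method | Sampling | Exponent | At $k=n$ |
|---|---|---|---|
| Tubal-Alt-Min, in total [1] | uniform | $3+\alpha$ | $4$ |
| One least squares step in [1] | uniform | $2+2\alpha$ | $4$ |
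| One iteration of [7], [8] | uniform | $2+\alpha$ | $3$ |
| One least squares step by Remark 2 | uniform | $1+2\alpha$ | $3$ |
| Tubal-Pencil, in total | Alg. 1 | $\omega(1,\alpha,\alpha)$ | $\omega$ |
| Lower bound, in total or per iteration | any | $\omega(1,\alpha,\alpha)$ | $\omega$ |

It is known that
$$1+\alpha\le\omega(1,\alpha,\alpha)\le(1+\alpha/2)^2 .$$
The upper bound is due to [14] for $\alpha=1$. In general it is a case of [16, Theorem 1.2], where it is credited to Uznański.

## VI. Conclusions

For $rk\le n$ and subpolynomial rank and coherence, stable low-tubal-rank completion from nearly the minimum number of entries has the same exponent as multiplying an $n\times k$ matrix by a $k\times k$ matrix. The running time of [1] can be lowered to that exponent and no further. The same lower bound applies to a single smooth contracting iteration.

The lower bound is polynomially superlinear only if $\omega(1,\alpha,\alpha)>1+\alpha$, which is open. Theorems 1 and 3 do not cover nonsmooth updates or algorithms with a fixed error floor. Tubal-Pencil is analyzed in exact arithmetic, and we have not bounded its stability constant. It also uses its own sampling pattern. Under uniform sampling, we have only placed the exponent of a convergent update between $\omega(1,\alpha,\alpha)$ and $1+2\alpha$. Closing this gap and treating $rk>n$ are left for future work.

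## Appendix

Theorem 1 combines two propositions. Proposition 1 passes from an algorithm to a bilinear map of small border rank, using Lemmas 1 and 2. Proposition 2 finds a matrix product in that map, using Lemmas 3 and 4.

### A. Additional Definitions and Lemmas

Call an input *regular* if it has a neighborhood on which the algorithm follows one path without aborting, and on which each radicand is either always positive or always zero. Near a regular input, all computed values are analytic.

Sorting the non-aborting inputs by their path and their zero radicands gives finitely many semialgebraic sets. The boundary of a semialgebraic set has measure zero. Hence almost every non-aborting input is regular.

**Lemma 1 (after Strassen [12]).** *At a regular input, the second derivative of the output is a bilinear map of rank at most $2S$.*

*Proof.* For computed values $f,g$,
$$D^2(fg)=f\,D^2g+g\,D^2f+Df\otimes Dg+Dg\otimes Df .$$
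For a quotient $h=f/g$, apply this to $f=gh$ and solve for $D^2h$. For $h=\sqrt f>0$, apply it to $f=h\cdot h$. An identically zero root contributes nothing. By induction, the second derivatives of all computed values lie in the span of a list of rank-one forms that grows by at most two with each nonscalar operation. ∎

The next lemma lets us differentiate a stability bound in the presence of branching. It is an elementary relative of the Yomdin–Gromov estimates [24].

**Lemma 2.** *Let $\Xi(\epsilon,x)$ be a bounded semialgebraic map on $(0,\epsilon_0)\times(-1,1)^D$. There is a constant $C$ such that, for every $\epsilon$, all first and second partial derivatives of $\Xi$ in $x$ are bounded by $C$ on a set of $x$ of positive measure.*

*Proof.* Call a semialgebraic function $h(\epsilon,x)$ *bounded in measure* if
$$\sup_\epsilon\operatorname{vol}\{x:|h(\epsilon,x)|>C\}\to0\quad\text{as }C\to\infty .$$
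Set $\partial_ih=0$ on the null set where it does not exist. Then $\partial_ih$ is semialgebraic. We claim that it is bounded in measure whenever $h$ is.

Fix $C$. By cell decomposition [25, Chs. 3 and 7], there is a number $\nu$, independent of $\epsilon$, with the following property. Apart from finitely many points, every segment parallel to axis $i$ is a union of at most $\nu$ intervals on which $h$ is $C^1$ and both $\partial_ih$ and $|h|-C$ have constant sign.

On such an interval with $|h|\le C$, the integral of $|\partial_ih|$ is at most $2C$. Fubini's theorem and Markov's inequality give
$$\operatorname{vol}\{|\partial_ih|>C'\}\le\operatorname{vol}\{|h|>C\}+2^DC\nu/C' .$$
Taking first $C$ and then $C'$ large proves the claim. Apply it twice to each coordinate of $\Xi$, and take a union bound. ∎

**Lemma 3 (Donoho and Stark [26]).** *A nonzero vector in $\mathbb C^k$ with at most $m$ nonzero entries has at least $k/m$ nonzero DFT coefficients.*

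The last lemma is the separation argument of [14, Proposition 3.1], as presented in [15, Section 2]. We include the proof of the form we need.

**Lemma 4.** *Let $\gamma=\sum_{m=1}^M\gamma_m(x_m,y,z_m)$, where the trilinear forms $\gamma_m$ share only the variables $y$. If each $\gamma_m$ degenerates to $\langle1,J,J\rangle$, with $y$ as the $J\times J$ matrix, then $\underline R(\gamma)\ge\mathrm{MM}(M,J,J)/3$.*

*Proof.* Consider
$$\gamma'=\sum_{m=1}^M\ \sum_{a=1}^M\ \sum_{b=1-M}^{M-1}\gamma_m(x_{m,a},\,y_{a+b},\,z_{m,b}).$$
This is the tensor product of $\gamma$ with the multiplication of polynomials having $M$ and $2M-1$ coefficients. The latter has rank at most $3M-2$ by interpolation, so $\underline R(\gamma')\le3M\underline R(\gamma)$.

Scale $x_{m,a}$ by $\epsilon^{m^2-2ma}$, $y_c$ by $\epsilon^{c^2}$, and $z_{m,b}$ by $\epsilon^{-2mb}$. Each term acquires the factor $\epsilon^{(a+b-m)^2}$. Letting $\epsilon\to0$ leaves
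$$\sum_{m=1}^M\ \sum_{a=1}^M\gamma_m(x_{m,a},\,y_m,\,z_{m,m-a}).$$
Different values of $m$ now use disjoint variables. For each $m$, apply the degeneration of $\gamma_m$ to all $M$ of its terms at once. The result is a direct sum of $M$ copies of $\langle M,J,J\rangle$, and (F2) finishes the proof. ∎

### B. Proof of Theorem 1

For a linear map $L:\mathbb R^{n\times n\times k}\to\mathbb R^{n\times r\times k}$, write
$$\beta_L(\mathcal A,\mathcal B)=L(\mathcal A*\mathcal B^\dagger),\qquad\mathcal A,\mathcal B\in\mathbb R^{n\times r\times k}.$$
We say that $L$ *decodes $\mathcal V$ from $\Omega$* if $L$ depends only on the entries in $\Omega$ and $\beta_L(\cdot,\mathcal V)$ is injective.

**Proposition 1.** *Let $\mathcal V$ be orthonormal. Suppose that an algorithm with at most $S$ nonscalar operations is stable, or is a convergent update, at $(\mathcal X_0,\mathcal V)$. Then some $L$ decodes $\mathcal V$ from the set of entries read along one path, and $\underline R(\beta_L)\le2S+3nr^2k$.*

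**Proposition 2.** *Let $L$ decode $\mathcal V$ from $\Omega$, where $|\Omega|\le snd$. Suppose that either $\mathcal V=\mathcal V_\star$, or no tube contains more than $8s$ elements of $\Omega$. Then*
$$\underline R(\beta_L)\ge\frac{\mathrm{MM}(n,d,d)}{3\cdot2^{14}s^3}.$$

Applying both propositions with $\mathcal V=\mathcal V_\star$ gives (5), since $6\cdot2^{14}<10^5$. ∎

### C. From an Algorithm to a Bilinear Map

*Proof of Proposition 1.* The output factors are not unique, so we work with
$$\Psi=\widehat{\mathcal X}*\widehat{\mathcal Y}^\dagger*\mathcal V,$$
viewed as a function of the input. Let $\pi(\mathcal A,\mathcal B)=\mathcal A*(\mathcal B^\dagger*\mathcal V)$. After linear maps, $\pi$ consists of $k$ products $\langle n,r,r\rangle$, so its rank is at most $nr^2k$.

Since $\Psi=\pi(\widehat{\mathcal X},\widehat{\mathcal Y})$, Lemma 1 and the product rule give
$$\operatorname{rank}D^2\Psi\le2S+2nr^2k\quad\text{at every regular input.} \tag{6}$$
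At such an input, the derivative of $\Psi$ with respect to the data tensor depends only on the entries read along the path.

*Stable algorithms.* Let $x,y,z$ be tensors of the appropriate sizes with entries in $(-1,1)$. Put $\mathcal X=\mathcal X_0+\epsilon x$, $\mathcal Y=\mathcal V+\epsilon y$, and
$$\Xi(\epsilon,x,y,z)=\epsilon^{-3}\big[\Psi(\mathcal X*\mathcal Y^\dagger+\epsilon^3z)-\pi(\mathcal X,\mathcal Y)\big].$$
This map is semialgebraic. By stability, it is bounded for small $\epsilon$.

By Fubini's theorem, the input $\mathcal X*\mathcal Y^\dagger+\epsilon^3z$ is regular for almost all $(x,y,z)$. So for each $\epsilon$, Lemma 2 provides a point with regular input at which the first two derivatives of $\Xi$ are bounded independently of $\epsilon$. Let $L_\epsilon$ and $\Psi''_\epsilon$ be the first two derivatives of $\Psi$ at that input. The bounds on $\partial_z\Xi$, $\partial_x\Xi$ and $\partial_y\partial_x\Xi$ give, for $\mathcal A,\mathcal B$ of unit norm,
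$$\begin{aligned}
L_\epsilon&=O(1),\\
L_\epsilon(\mathcal A*\mathcal Y^\dagger)&=\pi(\mathcal A,\mathcal Y)+O(\epsilon^2),\\
L_\epsilon(\mathcal A*\mathcal B^\dagger)&=\pi(\mathcal A,\mathcal B)-\Psi''_\epsilon(\mathcal A*\mathcal Y^\dagger,\ \mathcal X*\mathcal B^\dagger)+O(\epsilon).
\end{aligned}$$

Choose a sequence $\epsilon\to0$ along which the path is constant and $L_\epsilon$ converges to some $L$. The second line gives $L(\mathcal A*\mathcal V^\dagger)=\mathcal A$, so $L$ decodes $\mathcal V$ from the entries on that path. By the third line and (6), $\beta_L$ is a limit of maps of rank at most $2S+3nr^2k$.

*Convergent updates.* Now $\Psi$ is a $C^2$ function of $(\mathcal X,\mathcal Y,\mathcal T)$. At $(\mathcal X_0,\mathcal V,\mathcal X_0*\mathcal V^\dagger)$, let $L$ be its derivative in $\mathcal T$, and let $\Psi''$ be its full second derivative.

Approach this point through regular inputs that share one path. By continuity, $L$ depends only on the entries read along that path, and $\underline R(\Psi'')\le2S+2nr^2k$.

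Condition 1 of Definition 3 gives $\Psi(\mathcal X,\mathcal Y,\mathcal X*\mathcal Y^\dagger)=\pi(\mathcal X,\mathcal Y)$. Differentiating once in $\mathcal X$ and once in $\mathcal Y$ yields
$$\beta_L(\mathcal A,\mathcal B)=\pi(\mathcal A,\mathcal B)-\Psi''\big((\mathcal A,0,\mathcal A*\mathcal V^\dagger),\,(0,\mathcal B,\mathcal X_0*\mathcal B^\dagger)\big).$$
This proves the border rank bound.

Condition 2 gives, for small $\mathcal A$,
$$\big\|\Psi\big(\mathcal X_0,\mathcal V,(\mathcal X_0+\mathcal A)*\mathcal V^\dagger\big)-\mathcal X_0-\mathcal A\big\|_F\le\eta\|\mathcal A\|_F .$$
To first order, $\|L(\mathcal A*\mathcal V^\dagger)-\mathcal A\|_F\le\eta\|\mathcal A\|_F$. Since $\eta<1$, the map $\beta_L(\cdot,\mathcal V)$ is injective. ∎

### D. From a Bilinear Map to Matrix Multiplication

*Proof of Proposition 2.* Put $M=\lceil n/(16s)\rceil$ and $J=\lceil d/(32s)\rceil$.

*1) The decoder uses sparsely sampled tubes.* Call a horizontal slice *heavy* if it contains more than $4sd$ elements of $\Omega$. Call a tube *heavy* if it contains more than $8s$. There are at most $n/4$ heavy slices and at most $nd/8$ heavy tubes. Let $\Omega^\circ$ consist of the elements of $\Omega$ that lie in neither.

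By (1), entry $(i,j,t)$ of $\mathcal A*\mathcal V^\dagger$ is the linear form $a_i\Pi^tv_j^\top$ in $\mathcal A$. The forms from one slice span at most $d$ dimensions. If $\mathcal V=\mathcal V_\star$, those from one tube span at most $2$. In the other case there are no heavy tubes.

In both cases the forms indexed by $\Omega\setminus\Omega^\circ$ span at most $nd/4+nd/4$ dimensions. Since $\beta_L(\cdot,\mathcal V)$ has rank $nd$, the columns of $L$ indexed by $\Omega^\circ$ have rank at least $nd/2$.

*2) A triangular family of outputs.* Let $\Lambda$ be the row space of $L$, viewed as a space of tensors supported on $\Omega$. We choose non-heavy slices $i_1,\dots,i_M$ in turn.

Given $i_1,\dots,i_{m-1}$, let $\Lambda_m\subseteq\Lambda$ be the subspace that vanishes on these slices. Its codimension is at most $4sd(M-1)\le nd/4$. Its restriction to $\Omega^\circ$ therefore has dimension at least $nd/4$. Hence, for some slice $i_m$, its restriction to the part of $\Omega^\circ$ in that slice has dimension at least $d/4$. This slice is necessarily new and not heavy.

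Order the coordinates of this last restriction by their column index $j$, and take a basis in echelon form. There are at least $d/4$ pivots and at most $8s$ in any tube, so at least $J$ tubes contain a pivot.

We obtain indices $j_{m,1}<\dots<j_{m,J}$ and tensors $\lambda_{m,1},\dots,\lambda_{m,J}\in\Lambda_m$ such that:

- the tube $\lambda_{m,l}(i_m,j_{m,l},:)$ is nonzero and has at most $8s$ nonzero entries;
- $\lambda_{m,l}(i_m,j_{m,l'},:)=0$ for all $l'<l$.

*3) Isolating the slices.* For a tube $c$, write $\Pi[c]=\sum_tc(t)\Pi^t$. Each $\lambda_{m,l}$ is a linear combination of rows of $L$. So a substitution in the output variables turns $\beta_L$ into
$$\sum_{m,l}z_{m,l}\sum_{i,j}a_i\,\Pi[\lambda_{m,l}(i,j,:)]\,b_j^\top .$$
Set $a_{i_m}=\epsilon^mx_m$, set the other rows of $A$ to zero, and scale $z_{m,l}$ by $\epsilon^{-m}$. No negative power of $\epsilon$ occurs, because $\lambda_{m,l}$ vanishes on the slices $i_1,\dots,i_{m-1}$. The limit as $\epsilon\to0$ is $\gamma=\sum_m\gamma_m$, where
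$$\gamma_m=\sum_lz_{m,l}\sum_jx_m\,\Pi[\lambda_{m,l}(i_m,j,:)]\,b_j^\top .$$
These forms share only the variables $\mathcal B$.

*4) Each slice gives a vector–matrix product.* Fix $m$ and consider $\gamma_m$ alone. Set $b_{j_{m,l}}=\epsilon^ly_l$, set the other rows of $B$ to zero, and scale $z_{m,l}$ by $\epsilon^{-l}$. By the second property in step 2, the limit exists and equals
$$\sum_{l=1}^Jz_{m,l}\,x_mD_ly_l^\top,\qquad D_l=\Pi[\lambda_{m,l}(i_m,j_{m,l},:)].$$
The matrix $D_l$ is diagonalizable. Its eigenvalues are the DFT coefficients of the tube, each repeated $r$ times. By Lemma 3, its rank is at least $d/(8s)$, and hence at least $J$.

For a generic $J\times d$ matrix $G$, every $GD_l$ has rank $J$ and so has a right inverse $N_l$. Substituting $x_m=\xi G$ and $y_l^\top=N_l\upsilon_l$ gives $\sum_lz_{m,l}\,\xi\upsilon_l$, which is $\langle1,J,J\rangle$.

Lemma 4 now gives $\underline R(\beta_L)\ge\underline R(\gamma)\ge\mathrm{MM}(M,J,J)/3$. Finally, by (F1),
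$$\mathrm{MM}(n,d,d)\le\mathrm{MM}(16sM,32sJ,32sJ)\le2^{14}s^3\,\mathrm{MM}(M,J,J).\qquad∎$$

### E. Proof of Theorem 3

A binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. Here $\mathbb E|\Omega|=pn^2k\le snd/6$, and each tube has mean count $pk\le s/6$. So, except with probability
$$2^{-snd}+n^22^{-8s}\le2n^{-2},$$
we have $|\Omega|\le snd$ and no tube has more than $8s$ samples. On this event, case 1 follows from Propositions 1 and 2.

For case 2, sort the pairs on which the algorithm is exact by their path and their zero radicands. One of these finitely many semialgebraic sets has positive measure, so it contains a ball. Choose its center $(\mathcal X_1,\mathcal Y_1)$ so that every Fourier slice of $\mathcal Y_1$ has rank $r$.

Keep the instructions on this path, delete the tests, and replace the vanishing square roots by the constant $0$. The resulting program is analytic on a full neighborhood of $\mathcal X_1*\mathcal Y_1^\dagger$ and is exact on the ball. It is therefore stable at $(\mathcal X_1,\mathcal Y_1)$.

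Write $\mathcal Y_1=\mathcal V*\mathcal G$ with $\mathcal V$ orthonormal and $\mathcal G$ invertible. The program is then also stable at $(\mathcal X_1*\mathcal G^\dagger,\mathcal V)$, and case 1 applies. ∎

### F. Proof of Theorem 4

Let $E\in\{0,1\}^{n\times q}$ and $F\in\{0,1\}^{q\times q}$. We use the solver to compute a weighted product of $E$ and $F$. Random multipliers then prevent cancellation, as in [13, Theorem 3.7].

*1) The instance.* Choose disjoint sets $I_1,\dots,I_q\subset[n]$ of size $\lfloor n/k\rfloor$. The set $I_0$ of remaining indices has size at least $n/2$. Draw $\Omega$.

Each of the sets $\{i\}\times I_l\times\mathbb Z_k$, $l\in[q]$, and $\{i\}\times I_0\times\{t\}$ has at least $n/2$ elements. So $\Omega$ meets all of them, except with probability at most $2nke^{-pn/2}\le2n^{-2}$. Assume that it does, and pick $(i,j_{il},t_{il})\in\Omega$ with $j_{il}\in I_l$ for each $i\in[n]$ and $l\in[q]$.

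Draw independent uniform signs $\xi_1,\dots,\xi_q$, and put $\mathcal T(i,j_{il},t_{il})=\xi_lE_{il}$. For each $(i,t)$, use one sampled entry with $j\in I_0$ to make $\sum_j\mathcal T(i,j,t)=0$. Set all other entries to zero. Then $\mathcal T$ is supported on $\Omega$, $\mathcal T*\mathcal Y_0=0$, and $\|\mathcal T\|_F\le2nq\le n^2$.

Put $\mathcal B(j,1,:)=\sum_{f=1}^qF_{lf}\,e_{\{f,-f\}}$ for $j\in I_l$, $l\in[q]$, and $\mathcal B(j,1,:)=0$ for $j\in I_0$. For $f\in[q]$, the $f$-th DFT coefficient of the $i$-th tube of $\mathcal T*\mathcal B$ is
$$c_{if}=\sum_{l=1}^q\xi_l\,E_{il}F_{lf}\,\zeta^{-ft_{il}} .$$
If entry $(i,f)$ of the Boolean product is $0$, then $c_{if}=0$. Otherwise, flipping a suitable sign changes $c_{if}$ by a number of modulus $2$. In that case $|c_{if}|\ge1$ with probability at least $1/2$.

*2) Recovering the coefficients.* Call the solver with $\mathcal Y=\mathcal Y_0+\epsilon\mathcal B$ and $\epsilon=n^{-5}$. The map $\mathcal Z\mapsto\mathcal P_\Omega(\mathcal Z*\mathcal Y_0^\dagger)$ has a diagonal normal matrix $\Delta$. Its entry at $(i,t)$ is the number of $j$ with $(i,j,t)\in\Omega$, which lies in $[1,n]$.

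All Fourier slices of $\mathcal Y_0$ and $\mathcal B$ have norm at most $\sqrt n$. So the normal equations of (3) read
$$(\Delta+\Delta')\widehat{\mathcal X}=\mathcal T*\mathcal Y=\epsilon\,\mathcal T*\mathcal B,\qquad\|\Delta'\|\le3\epsilon n\le\tfrac12 .$$
The solution is unique, and $\|\widehat{\mathcal X}\|_F\le2\epsilon n^{5/2}$. The solver's output $\mathcal X'$ therefore satisfies
$$\|\epsilon^{-1}\Delta\mathcal X'-\mathcal T*\mathcal B\|_F\le6\epsilon n^{7/2}+\epsilon^{-1}n^{-6}.$$

One FFT per tube then gives every $c_{if}$ to within $6/n+n^{-1/2}<0.4$. Rounding $\mathcal Y$ and all intermediate values to a sufficiently large multiple of $\log n$ bits keeps the error below $1/2$. We can thus distinguish $c_{if}=0$ from $|c_{if}|\ge1$.

Repeat with $\lceil4\log_2n\rceil$ independent sign vectors. Every $1$ in the product is found, except with probability at most $n^{-2}$. The total failure probability is at most $1/10+3n^{-2}<1/5$. Each round costs $O(t_{\rm LS}+|\Omega|+nk\log k)$, which proves the time bound. ∎
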